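# THE GENERALIZED STEINER NETWORK RELAXATION IS NEARLY HALF-INTEGRAL FOR LARGE REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

We study the cut relaxation of the generalized Steiner network problem, with arbitrary pairwise requirements and each edge available once. Suppose that every requirement $r$ may be lowered to $(1-\epsilon)r-(\log m/\epsilon)^{O(1)}$, where $m$ is the number of edges. We give a randomized algorithm which then finds a half-integral solution costing at most the LP optimum of the original instance, and an integral solution costing at most $4/3$ times that optimum. No constant below $4/3$ works for every $\epsilon$. The main step is to place a fractional solution in a half-integral polytope on which every minimum cut between terminals has a good linear lower bound.

## 1. Introduction

An instance of the generalized Steiner network problem is an undirected multigraph $G=(V,E)$ with costs $c_e\ge 0$ and integer requirements $r_{uv}\ge0$. We seek a cheapest subgraph with $r_{uv}$ edge-disjoint paths between every $u$ and $v$. With $f(S)=\max_{u\in S,v\notin S}r_{uv}$, the cut relaxation is

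$$LP(r)=\min\{c(x):\ x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\ \ x\in[0,1]^E\}.\tag{1}$$

Jain [8] showed how to round LP (1) within a factor of 2. He introduced iterative rounding because the LP is not half-integral, as the Petersen graph shows. His factor is still the best known for general requirements, and the integrality gap stays 2 however large the requirements are (Section 6).

We ask how much of this difficulty remains if a small fraction of each requirement may be given up. The answer is that half-integrality returns and the gap drops to $4/3$. Let $\lambda_z(u,v)$ be the value of a minimum $u$–$v$ cut under capacities $z$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Given a feasible instance with $m\ge4$ edges and $0<\epsilon<1$, one can find in expected polynomial time*

1. *a vector $z\in\{0,\frac12,1\}^E$ with $c(z)\le LP(r)$, and*
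2. *a vector $z\in\{0,1\}^E$ with $c(z)\le\frac43LP(r)$,*

*each satisfying $\lambda_z(u,v)\ge(1-\epsilon)r_{uv}-(\log m/\epsilon)^C$ for all $u\ne v$.*

The constant $4/3$ cannot be replaced by a smaller one valid for all $\epsilon$, even with three terminals (Theorem 6.1). If the edges come in identical parallel pairs, part 1 gives an *integral* solution of cost at most $LP(r)$ with the same kind of guarantee: keep one edge of each pair, solve for $\lfloor r/2\rfloor$, and double. The theorem says nothing about pairs whose requirement is below the additive term.

For a uniform requirement $k$ between all vertices, Hershkowitz, Klein and Zenklusen [6] obtained connectivity $k-10$ at the LP cost. Kumar and Swamy [11] improved this to $k-2$ for even $k$ and $k-3$ for odd $k$, and asked about more general survivable network design. Theorem 6.1 shows that no such guarantee relative to the LP survives Steiner vertices, and Theorem 1.1 identifies the factor that must be paid. For general requirements we know of no published bicriteria bound better than the $2(1-\epsilon)$ obtained by scaling Jain's theorem. Independent sampling, as in Karger [9], does not suffice: sampling edges breaks long paths, and sampling paths overloads edges.

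The closest work in method is that of Fukunaga [5] on terminal backup, where a terminal need only be connected to the set of all other terminals. He proved that this relaxation is half-integral, and obtained the factor $4/3$ by rounding odd cycles. We also use the view of multiflows as geodesics in a tree, familiar from Karzanov [10] and Hirai [7], and splitting-off as a means of decomposition, as in Chekuri and Shepherd [1]. The idea of cutting long alternating paths to gain concentration is due to Chekuri, Vondrák and Zenklusen [2].

Our proof decomposes a minimal solution into paths that follow the tree of tight sets. Allowing these paths to be reconnected along common edges gives a half-integral polytope. We show that for each set of terminals there is a linear function on this polytope which bounds its minimum cut from below and which initially meets its requirement. We then round by a random walk that keeps these bounds under control.

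## 2. Preliminaries

We assume that $G$ has no isolated vertices, and write $n=|V|$. A vector $x\in[0,1]^E$ *supports* $r$ if $\lambda_x(u,v)\ge r_{uv}$ for all pairs. It is *$1/K$-integral* if $Kx$ is integral. The cut function of a weighted graph $H$ is $d_H$.

A set function $g$ is *weakly supermodular* if, for all $A,B$, the sum $g(A)+g(B)$ is at most $g(A\cap B)+g(A\cup B)$ or at most $g(A-B)+g(B-A)$. The function $f$ is symmetric and weakly supermodular, and remains so when a cut function is subtracted [8].

**Theorem 2.1.** ([8]) *Let $g$ be integral and weakly supermodular, and let $x\in[0,1]^E$ satisfy $x(\delta(S))\ge g(S)$ for all $S$.*

1. *Given a separation oracle, a $0$-$1$ solution of cost at most $2c(x)$ can be found in polynomial time.*
2. *If $x>0$, the cuts of any maximal laminar family of tight sets span the cuts of all tight sets.*

**Theorem 2.2.** ([12, 3]) *In a graph with rational capacities, the edges at a vertex can be completely split off in pairs, in polynomial time, without changing any connectivity between other vertices. If capacities are integral and all degrees are even, the splitting can be integral.*

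**Theorem 2.3.** ([9]) *A weighted graph on $t$ vertices with minimum cut at least $k$ has at most $t^{O(\alpha)}$ cuts of value at most $\alpha k$, for every $\alpha\ge1$.*

We use this in the following form. If $t\le 2m$ and $C'$ is a large enough constant, then $\sum_A m^{-C'd_H(A)/k}\le m^{-5}$, where the sum is over nonempty proper vertex sets $A$.

**Theorem 2.4.** ([4]) *Let a martingale have increments at most $b$ in absolute value. The probability that it deviates by $t$ or more while its conditional variances sum to at most $v$ is at most $2\exp(-t^2/(2v+2bt))$.*

We also need a fact about matrices with at most two nonzero entries per column, each $\pm1$. In a kernel vector of minimal support, the absolute values of the nonzero entries differ by a factor of at most 2 [13].

**Lemma 2.5.** *Let $x,y\in[0,1]^E$, where $y$ is $1/K$-integral with $K\in\{2,4\}$. Suppose $y(\delta(T))\ge f(T)-\theta x(\delta(T))$ for all $T$. Then we can find a $1/K$-integral $y'\ge y$ that supports $\lfloor r/(1+\theta)\rfloor$, with $c(y')\le c(y)+2\theta c(x)$.*

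**Proof.** The vector $y^*=(y+\theta x)/(1+\theta)$ supports the new requirements, and $(y^*-y)^+\le\min\{\theta x,1-y\}$. Let $f'$ be their cut requirement function. Apply Theorem 2.1 to $K(f'-y(\delta(\cdot)))$, in the graph with $K(1-y_e)$ copies of each edge $e$. ∎

## 3. The algorithm

Call an instance *$k$-linked* if it has a set $R$ of at least two *terminals* such that $r_{uv}\ge k$ for distinct $u,v\in R$, and all other requirements are zero. A $1/K$-integral vector supporting $r$ is *minimal* if no coordinate can be lowered by $1/K$.

We will need concave costs. Below, $\psi:[0,1]\to\mathbb R$ is concave, nondecreasing and 2-Lipschitz, with $\psi(0)=0$, and $\Psi(x)=\sum_ec_e\psi(x_e)$.

**Theorem 3.1.** *There is a constant $C_1$ such that the following holds. Let $K\ge2$, let $0<\eta\le\frac1{10}$, and let the instance be $k$-linked with $k\ge(K\log m/\eta)^{C_1}$. Given a $1/K$-integral $x$ supporting $r$, we can find in expected polynomial time a half-integral $z$ supporting $(1-O(\eta))r$ with*
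$$\Psi(z)\le\Psi(x)+O(\eta)c(x).$$

**Theorem 3.2.** *Assume the same hypotheses with $K=2$. Let $x$ be minimal and let $F=\{e:x_e=\frac12\}$. Let $\psi$ be the piecewise linear function through $\psi(0)=0$, $\psi(\frac12)=\frac23+\epsilon$ and $\psi(1)=1$, where $0<\epsilon\le\frac14$. Then we can find in expected polynomial time a $1/4$-integral $y$ supporting $(1-O(\eta))r$ with*
$$\Psi(y)\le\Psi(x)-\tfrac\epsilon2c(F)+O(\eta)c(x).$$

These are proved in Sections 4 and 5. The next two lemmas bring an arbitrary instance into their scope.

**Lemma 3.3.** *Let $k\ge1$ be an integer and put $r'_{uv}=(1-\epsilon)r_{uv}-3k\lceil\log n\rceil^2/\epsilon$. In polynomial time we can partition $V$ into classes $R_i$ with the following properties.*

1. *Pairs in different classes have $r'_{uv}<k$.*
2. *If $r^i_{uv}=\max\{k,\lfloor r'_{uv}\rfloor\}$ for pairs in $R_i$, and $r^i_{uv}=0$ otherwise, then $\sum_iLP(r^i)\le LP(r)$.*

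**Proof.** Let $x$ be optimal for LP (1). We recursively split a weighted graph $H$, starting with $(G,x)$. Each edge of each current graph is backed by a flow of the same value between its ends in $G$, and these flows together fit within $x$.

If $H$ has one vertex, or has minimum cut at least $k$, its vertex set becomes a class. Otherwise take a nonempty $S$ of least size with $d_H(S)<k$. It contains at most half the vertices. Fix $a\in S$.

For nonempty $X\subseteq S-a$ we have $d_H(S-X)>d_H(S)$. So $X$ is joined to $S-X$ by more weight than to the outside of $S$. Hence there is a flow $\phi$ in $H[S]$, of value less than $k$, which carries the weight of every edge leaving $S$ from its inner end to $a$.

Form $H_{out}$ by contracting $S$ and splitting off the resulting vertex, using $\phi$ to back the new edges. No connectivity outside $S$ decreases. Form $H_{in}$ by subtracting $|\phi|$ from $H[S]$.

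Let $\gamma=\epsilon/\lceil\log n\rceil$, and let $h_e$ be the weights of $H$. Choose $\phi$ to minimize $\sum_e(|\phi_e|-\gamma h_e)^+$, which is a minimum-cost flow problem. We claim that for pairs in $S$,

$$\lambda_{H_{in}}\ge(1-\gamma)\lambda_H-3k/\gamma.\tag{2}$$

Draw an arc $u\to v$ whenever an edge $e=uv$ of $H[S]$ carries less than $\gamma h_e$ from $u$ to $v$. An edge with $|\phi_e|>\gamma h_e$ joins different strong components of this digraph, since otherwise rerouting would improve $\phi$.

Order the components so that arcs go forward. Every edge between components carries at least $\gamma h_e$ backward. So every initial segment of the order has a cut of weight at most $k/\gamma$ in $H[S]$, and every component $Q$ has $d_H(Q)\le3k/\gamma$. A pair with $\lambda_H>3k/\gamma$ therefore lies in one component $Q$, and has connectivity at least $\lambda_H-3k/\gamma$ in $H[Q]$. The edges of $H[Q]$ keep a $1-\gamma$ fraction of their weight. This proves (2).

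Recurse on both graphs. A vertex passes to the inner graph at most $\log n$ times, so a pair has connectivity at least $r'_{uv}$ for as long as it stays together. It is separated only by a cut of value below $k$, which gives part 1. The flows backing the final graph on $R_i$ support $r^i$, which gives part 2. ∎

**Lemma 3.4.** *Let $x$ support a $k$-linked instance, and let $1/m\le\eta\le\frac1{10}$. For some $K=O(\log m/\eta^2)$ we can find, in expected polynomial time, a $1/K$-integral vector of cost at most $c(x)$ that supports $(1-2\eta)r$.*

**Proof.** Split off the non-terminals. This gives paths $P$ between terminals, with weights $y_P$ fitting within $x$, whose ends define a graph $H$ with $d_H\ge f$. Independently take a Poisson number of copies of each $P$, with mean $(1-\eta)Ky_P$, and give every copy weight $1/K$.

An edge gets load above 1 with probability $e^{-\Omega(\eta^2K)}$. The copies separated by a terminal set $A$ weigh less than $(1-2\eta)d_H(A)$ with probability $e^{-\Omega(\eta^2Kd_H(A))}$. By Theorem 2.3, the probability that any of these events occurs is at most $m^{-3}$. By Markov's inequality the cost is at most $c(x)$ with probability at least $\eta$. Repeat until successful. ∎

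**Proof of Theorem 1.1.** We may take $\epsilon$ small. It is enough to obtain the cost factors $1+O(\epsilon)$ and $\frac43+O(\epsilon)$, with $1-O(\epsilon)$ in place of $1-\epsilon$. Indeed, first scaling the requirements by $1-O(\epsilon)$ and rounding down lowers the LP value enough to cancel the extra cost.

Let $\eta=\epsilon^3/C_2$ for a large constant $C_2$. Take $K\ge4$ from Lemma 3.4, and let $k=\lceil 2(K\log m/\eta)^{C_1}\rceil$. If $k>m$, then $z=0$ satisfies the theorem. Otherwise apply Lemma 3.3, solve the instances $r^i$ separately, and output the coordinatewise maximum. This loses an additive $O(k\log^2n/\epsilon)$.

It remains to treat one $k$-linked instance. Between the steps below we round requirements down to integers, which loses a factor $1-\eta$ at worst.

Solve the LP, apply Lemma 3.4, and apply Theorem 3.1 with $\psi(t)=t$. This proves part 1.

For part 2, start from this half-integral $x$ and use the $\psi$ of Theorem 3.2. Let $\Psi_0$ be the initial value of $\Psi(x)$. Since $t\le\psi(t)\le(\frac43+2\epsilon)t$, we have $\Psi_0\le(\frac43+O(\epsilon))LP$. Repeat the following.

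1. Lower $x$ until it is minimal, and let $F=\{e:x_e=\frac12\}$.
2. If $c(F)\le\epsilon\Psi_0$, round $x$ up and stop.
3. Otherwise apply Theorem 3.2, and then Theorem 3.1 with $K=4$, to get a new half-integral $x$.

Step 3 lowers $\Psi$ by at least $(\epsilon^2/2-O(\eta))\Psi_0\ge\epsilon^2\Psi_0/4$. So it runs at most $4/\epsilon^2$ times, and the requirements shrink by a total factor of $1-O(\eta/\epsilon^2)\ge1-\epsilon$. In particular the instance remains $k/2$-linked. The output costs at most $(1+\epsilon)\Psi_0$. ∎

## 4. Proof of Theorem 3.1

Feasibility gives $k\le m$, so $K$ and $1/\eta$ are at most $m$. We regard $f$ also as a function on subsets of $R$.

Make $x$ minimal and delete its zero edges. Every edge now crosses a tight set. By Theorem 2.1 there is a laminar family of at most $m$ tight sets such that every edge crosses one of them. To compute it, take a tight set for each edge not yet covered and uncross it with the current family, as in [8, Lemma 4.2].

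This family, together with $V$, forms a rooted tree $\Gamma$. We speak of the *nodes* and *links* of $\Gamma$, and of the vertices and edges of $G$. Each vertex is placed at the smallest set containing it.

Subdivide the edges with new non-terminals so that each edge joins vertices at adjacent nodes. Put the cost of an old edge on one of its pieces. A solution in the subdivided graph gives one in $G$, no more costly and with the same terminal connectivities, by taking the minimum over the pieces. We keep $m$ for the original number of edges; all objects below have size polynomial in $m$.

Each edge now *lies over* one link. Let $E_j$ be the set of edges over link $j$, and let $R_j$ be the set of terminals on one side of $j$. Tightness gives $x(E_j)=f(R_j)$.

Take $2Kx_e$ copies of each edge and split off the non-terminals. We obtain walks between terminals, called *routes*, each of weight $w=1/(2K)$ and with no inner terminal. Their ends define a graph $H$ on $R$ with $d_H\ge f$. Since $d_H(R_j)\ge x(E_j)$, the routes use the whole capacity of $E_j$, and none uses $E_j$ twice. So each route follows a simple path of $\Gamma$, and each edge $e$ lies on exactly $x_e/w$ routes.

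A *turn* is a route together with one of its inner vertices. Our *variables* are the edges and the turns. A *joint* is a pair $h=(e,v)$, where $v$ is a non-terminal end of $e$. For a vector $\xi$ on the variables, the *excess* at $h$ is

$$D_h(\xi)=\xi_e-\sum\{\xi_p:\ p\text{ is a turn at }v\text{ using }e\}.$$

Each variable occurs at no more than two joints. Let $\xi^0$ be $x$ on edges and $w$ on turns. Its excesses are all zero, and its entries are all at least $w$.

### A linear lower bound on cuts

The *branches* at a node $N$ are its incident links and the terminals placed at $N$. A link stands for all terminals beyond it. Given $A\subseteq R$ and an orientation of $\Gamma$, the *supply branches* at $N$ are the links entering $N$ and the terminals of $A$ at $N$. Let $A_N$ be the set of terminals they stand for.

**Lemma 4.1.** *For every $A\subseteq R$ there is an orientation of $\Gamma$ with*
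$$\sum_Nf(A_N)-\sum_jf(R_j)\ge f(A).$$

**Proof.** We use induction over all trees with terminals placed at their nodes. A single node gives equality. Otherwise take a leaf $N$ with neighbor $N'$, and let $S$ be the set of terminals at $N$.

If $f(A)+f(S)\le f(A\cap S)+f(A\cup S)$, orient the link toward $N'$ and put $A'=A\cup S$. Then $A_N=A\cap S$. Otherwise orient it toward $N$ and put $A'=A-S$. Then $A_N$ is the complement of $S-A$. In both cases $f(A_N)-f(S)\ge f(A)-f(A')$.

Delete $N$, move $S$ to $N'$, and apply induction to $A'$. For every remaining node, the supply set for $A'$ in the smaller tree equals the supply set for $A$ in the original tree. ∎

Fix such an orientation for each $A$, and direct every edge like its link. A turn is a *sink* if both its edges enter its vertex, a *source* if both leave, and *mixed* otherwise. Put $s_h=1$ for $h=(e,v)$ if $e$ leaves $v$, and $s_h=-1$ otherwise. Define

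$$\Lambda(\xi)=\sum_{a\in A}\big(\xi(\delta^{out}(a))-\xi(\delta^{in}(a))\big)-2\,\xi(\text{sinks}).$$

For a vertex set $T$ with $T\cap R=A$, let $Bad_T$ consist of the edges entering $T$, the sources in $T$, and the sinks outside $T$. Put $D_T(\xi)=\sum s_hD_h(\xi)$, summed over the joints at vertices of $T$.

**Lemma 4.2.** *For every $\xi$ and every such $T$,*
$$\xi(\delta(T))=\Lambda(\xi)+2\xi(Bad_T)+D_T(\xi).\tag{3}$$
*Moreover,*
$$\Lambda(\xi^0)=\sum_Nd_H(A_N)-\sum_jx(E_j)\ge f(A).\tag{4}$$

**Proof.** The left side of (3) is the net outflow of $T$ plus twice its inflow. The net outflow of a non-terminal is twice its sources, minus twice its sinks, plus $\sum s_hD_h$ over its joints. Summing over $T$ gives (3).

For (4), fix $N$. Under $\xi^0$, let $\sigma$ and $\nu$ be the weights of the sinks and of the mixed turns at $N$. Let $o$ and $i$ be the weights leaving and entering terminals of $A$ at $N$. Let $i'$ be the weight entering the other terminals at $N$.

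Then $d_H(A_N)=\nu+o+i'$, while the links entering $N$ carry $2\sigma+\nu+i+i'$. The difference, $o-i-2\sigma$, is the contribution of $N$ to $\Lambda$. Sum over $N$ and apply Lemma 4.1. ∎

We would like to keep $\Lambda$ nearly constant while rounding. The difficulty is that a single route may contain many sinks. We therefore mark some variables, independently of $A$, and change only a few marked variables at a time.

### Marks

At each node other than the root and the leaves, continue the link from the parent by the link to a child with the most descendants. This partitions the links into paths ending at leaves, which we call *spines*. A path in $\Gamma$ meets $O(\log m)$ spines. A turn is *straight* if its two edges lie over the same spine.

Number the links of each spine $1,2,\dots$ from its leaf. Let $2^g$ be the largest power of two dividing $j$. The *window* $I_j$ consists of the links $i$ of the spine with $|i-j|<2^g$. A route *spans* $j$ if it passes over all links $i$ of the spine with $|i-j|\le2^g$. It *grazes* $j$ if it passes over a link of $I_j$ without spanning $j$.

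A route that grazes $j$ has its first or last link on the spine inside $I_j$. Windows with the same $g$ are disjoint, so a route grazes only $O(\log^2m)$ links.

Call two routes *$j$-adjacent* if they share an edge over $I_j$. A route spanning $j$ is *sealed at $j$* if every route reachable from it by $j$-adjacency also spans $j$. If $i\in I_j$, then $I_i\subseteq I_j$, and spanning $j$ implies spanning $i$. So a route sealed at $j$ is sealed at every $i\in I_j$.

Let $n_j$ be the number of routes spanning $j$. Call $j$ *sparse* if $n_j\le\kappa$, and *crowded* otherwise. The threshold $\kappa\ge1$ is fixed in (5) below.

- *First-kind marks* go on edges with a terminal end, on turns that are not straight, and on edges over a link $j$ that lie on a route grazing $j$.
- *Second-kind marks* go on the remaining edges over a sparse link $j$ whose routes are not sealed at $j$.

**Lemma 4.3.** *There is $M=O(K\log^2m)$ with the following property. For every set $X$ of non-terminals, at most $Mx(\delta(X))$ first-kind variables and at most $\kappa Mx(\delta(X))$ second-kind variables have a joint in $X$.*

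**Proof.** A route meeting $X$ crosses $\delta(X)$ twice, so there are at most $Kx(\delta(X))$ such routes. Each causes $O(\log^2m)$ first-kind marks. This gives the first bound.

Let $e$ be a second-kind edge over $j$ with an end in $X$. Take all routes reachable by $j$-adjacency from a route through $e$. One of them grazes $j$, and their edges over $I_j$ form a connected graph containing $e$. So either an edge over $I_j$ lies in $\delta(X)$, or a route grazing $j$ meets $X$.

We have $|\delta(X)|\le Kx(\delta(X))$, and a link lies in $O(\log m)$ windows. Hence only $O(K\log^2m)\,x(\delta(X))$ links $j$ arise. Each has at most $\kappa$ second-kind edges. ∎

Give a variable *length* $\eta/(2M)$ if it has a first-kind mark, $\eta/(2\kappa M)$ if it has a second-kind mark, and $0$ otherwise. The variables with a joint in $X$ then have total length at most $\eta x(\delta(X))$. Put $q=\lceil2K/\eta\rceil$.

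### The random walk

We start at $\xi=\xi^0$ and keep all variables in $[0,1]$. Initially every joint is *enforced*, meaning that its excess is held at zero. Later some variables are put into *ramps*, and their joints are released.

A variable is *live* if it is fractional and not in a ramp. An end of a live variable is *free* if it is at a terminal or at a released joint. By integrality, an enforced joint has either no live variable or at least two.

A *thread* is a maximal path or cycle of live variables connected through enforced joints that have exactly two live variables. Such a joint is a *reversal* if both variables are turns, in which case their values sum to 1. At any other such joint the two values are equal. So all values on a thread have the form $t$ or $1-t$, for a common *parameter* $t$. An *odd cycle* is a cyclic thread with an odd number of reversals. All its values are $\frac12$.

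To make consecutive variables $v_1,\dots,v_l$ of a thread into a ramp, release all their joints. Their neighbors $v_0$ and $v_{l+1}$ stay live, and may now have different parameters $t_0$ and $t_{l+1}$. From then on, $v_i$ is given the parameter
$$t_i=t_0+\frac{\operatorname{length}(v_1,\dots,v_i)}{\operatorname{length}(v_1,\dots,v_l)}\,(t_{l+1}-t_0).$$
Ramps will have length at least 1. The excess between $v_{i-1}$ and $v_i$ is then at most the length of $v_i$ in absolute value, and the excess between $v_l$ and $v_{l+1}$ is zero.

**Algorithm** *Ramp and Walk*. Repeat the first step that applies.

1. Suppose a thread has length more than $6q$. Divide it into consecutive blocks of length in $[1,2)$, the last in $[1,3)$, starting anywhere if it is cyclic. Group the blocks other than the first and last by their index modulo $q$. Make every block of the cheapest group a ramp.
2. If every thread is an odd cycle, stop and output $Z=\xi$.
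3. Find a vector $d\ne0$ of minimal support, supported on $O(\log m)$ threads, with zero excess at all enforced joints. Move along $d$ or $-d$ until a live variable becomes integral, choosing the direction at random so that the mean move is zero. Update the ramps.

**Lemma 4.4.** *The algorithm runs in polynomial time, and $\xi$ is a martingale. Furthermore:*

1. *Every variable outside the ramps is integral in $Z$, or lies on an odd cycle of length at most $6q$.*
2. *The edges in ramps have total cost at most $\eta c(x)$.*
3. *For every set $X$ of non-terminals, the sum of $|D_h(Z)|$ over the joints in $X$ is at most $\eta x(\delta(X))$.*

**Proof.** We first show that Step 3 is possible. A cyclic thread that is not odd gives $d$ at once. Otherwise view the non-cyclic threads as the edges of a multigraph, whose vertices are the enforced joints with at least three live variables. Attach each free end to a new vertex carrying a loop.

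All degrees are at least 3, so breadth-first search meets two non-tree edges within depth $O(\log m)$. With their tree paths they form a subgraph with $O(\log m)$ edges and more edges than vertices. Discarding the new vertices and their loops leaves more threads than equations, so $d$ exists.

Every step reduces the number of live variables. A variable with a free end never enters a ramp, so ramp variables remain affine functions of martingales. Part 1 is immediate, and part 3 follows from Lemma 4.3.

For part 2, we claim that a variable takes part in Step 1 at most twice. The stretches of a thread that survive Step 1 have at most $q$ blocks, and so have length at most $3q$. After its first time, a surviving variable therefore lies within length $3q$ of a free end. At its second time the thread is longer than $6q$, so the variable is not in the stretch at the opposite end. It either enters a ramp, or is left on a thread of length at most $3q$ with two free ends. Such a thread never grows.

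The ramps thus cost at most $2c(E)/q\le2Kc(x)/q\le\eta c(x)$. ∎

Call a linear form *tame* if it can be written as $\sum_v\alpha_v\xi_v+\sum_h\beta_hD_h(\xi)$, where all coefficients are $O(1)$ and $\alpha$ is supported on marked variables. Call it *very tame* if only first-kind variables are needed.

Suppose a move changes each live variable by at most $a$. The threads and ramps involved have total length $O(q\log m)$, and the excesses change by $O(aq\log m)$ in total. So a very tame form changes by at most $b_1a$, and a tame form by at most $b_2a$, where
$$b_1=O(qM\log m/\eta),\qquad b_2=\kappa b_1.$$
Since $b_1$ does not depend on $\kappa$, we can take a large constant $C_3$ and then choose $\kappa$ and $C_1$ so that

$$\kappa=C_3(Kb_1\log m/\eta)^2,\qquad k\ge C_3K(b_2\log m/\eta)^2.\tag{5}$$

**Lemma 4.5.** *There is an event $\mathcal E$ of probability at least $1-m^{-5}$ with the following property. Let $\ell$ be a tame form that depends on at most $s$ variables after collecting terms, and let $0<t\le s$. Then*
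$$\Pr\big[\mathcal E\text{ and }|\ell(Z)-\ell(\xi^0)|>t\big]\le2\exp\Big(-\Omega\Big(\frac{t^2}{b^2s\log m}\Big)\Big),$$
*where $b=b_2$. If $\ell$ is very tame, we may take $b=b_1$.*

**Proof.** Each variable is a martingale in $[0,1]$. From any stopping time on, the expected sum of its conditional variances is at most $\frac14$, and so is each term. Repeated use of Markov's inequality shows that the full sum has an exponential tail. Let $\mathcal E$ be the event that this sum is $O(\log m)$ for every variable.

Take the $s$ variables of $\ell$, together with the two neighbors of every ramp that contains one of them. This gives at most $3s$ variables. Whenever $\ell$ changes, one of them is live and moves. Since $d$ has minimal support, it moves at least half as much as any other variable. So on $\mathcal E$ the conditional variances of $\ell$ sum to $O(b^2s\log m)$. Apply Theorem 2.4. ∎

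### Connectivity of the output

Fix a nonempty proper subset $A$ of $R$, with its orientation. An inner node of a spine is a *sink node* if both its spine links enter it, and a *source node* if both leave it.

From each sink node, descend the spine to the first source node, or to the leaf if there is none. These descents are disjoint. A descent that ends at a source node is a *zone*. The *center* of a zone is its link whose number is divisible by the highest power of two. A zone lies inside the window of its center.

Let $J$ be the set of centers. Let $U_j(\xi)$ be the sum of $\xi$ over the unmarked edges over $j$, and put $U=\sum_{j\in J}U_j$.

**Lemma 4.6.** *The form $\Lambda+2U$ is tame, and $U_j$ is very tame if $j$ is crowded. For every $T$ with $T\cap R=A$,*
$$\xi^0(Bad_T)\ge w\sum_{j\in J}n_j\ge U(\xi^0),\tag{6}$$
$$Z(Bad_T)\ge\sum_{j\in J\text{ sparse}}U_j(Z).\tag{7}$$

**Proof.** Let $N$ be an end of a link $i$. Then $\xi(E_i)$ is the sum of the straight turns at $N$ that use $E_i$, plus a remainder. The remainder consists of the other turns at $N$ that use $E_i$, the edges of $E_i$ with a terminal end at $N$, and the excesses of the joints of $E_i$ at $N$. It is very tame, and no variable or excess is listed in more than two remainders.

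Telescoping down the spine writes $\xi(E_j)$ as a signed sum of remainders. A crowded link has no second-kind edges, so its $U_j$ is very tame.

The only unmarked variables in $\Lambda$ are the straight turns at sink nodes. Telescoping along a zone with center $j$ writes their sum at its sink node as $\xi(E_j)$ plus signed remainders. For a descent to a leaf there are only remainders. Since descents are disjoint, and $\xi(E_j)-U_j$ consists of marked edges, $\Lambda+2U$ is tame.

Next, a directed walk that starts with a source turn and ends with a sink turn contains a member of $Bad_T$. Indeed, if the source is outside $T$ and the sink is inside, some edge enters $T$. A route spanning a center passes over the whole zone and one more link at each end, so it contains such a walk in that zone. Every unmarked edge over $j$ lies only on routes spanning $j$. This proves (6).

Finally, let the center $j$ be sparse, and consider the edges over its zone that lie on routes sealed at $j$. They include all unmarked edges over $j$. Every route through one of them is sealed at $j$, hence at every link of the zone, and continues beyond both ends of the zone. So these edges, and all turns at their joints, are unmarked. Their joints therefore have zero excess in $Z$.

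On these variables $Z$ thus decomposes into directed walks from source turns to sink turns, of total value $U_j(Z)$. Each walk meets $Bad_T$, which proves (7). ∎

Let $T_A$ minimize $x(\delta(T))$ subject to $T\cap R=A$, and let $\mu$ be the minimum. Then $\mu\ge d_H(A)\ge k$. Define
$$\ell_A(\xi)=\Lambda(\xi)+2U(\xi)+D_{T_A}(\xi)=\xi(\delta(T_A))-2\xi(Bad_{T_A})+2U(\xi).$$

The first expression shows that $\ell_A$ is tame. The second shows that it depends only on the set $W_A$ consisting of $\delta(T_A)$, $Bad_{T_A}$ and the edges counted by $U$. By (3), (4) and (6),
$$U(\xi^0)\le w\sum_{j\in J}n_j\le\xi^0(Bad_{T_A})\le\mu/2.$$
All entries of $\xi^0$ are at least $w$, so $|W_A|\le4K\mu$.

Apply Lemma 4.5 to $\ell_A$ with $s=4K\mu$ and $t=\eta\mu$. Apply it also to each crowded $U_j$, with $s=n_j$ and $t=\eta wn_j$. By (5) and Theorem 2.3, with probability at least $1-m^{-4}$ we have

$$\ell_A(Z)\ge\Lambda(\xi^0)+2U(\xi^0)-\eta\mu\quad\text{for all }A,\tag{8}$$
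$$U_j(Z)\le U_j(\xi^0)+\eta wn_j\quad\text{for all crowded }j.\tag{9}$$

Now let $T\cap R=A$. The set $T\triangle T_A$ contains no terminal, and its cut has $x$-value at most $2x(\delta(T))$. So Lemma 4.4 gives

$$|D_T(Z)-D_{T_A}(Z)|\le2\eta x(\delta(T)).\tag{10}$$

By (7) and (9), $U(Z)-Z(Bad_T)\le U(\xi^0)+\eta\mu/2$. Hence, by (3), (4), (8) and (10),
$$Z(\delta(T))=\ell_A(Z)-2\big(U(Z)-Z(Bad_T)\big)+D_T(Z)-D_{T_A}(Z)\ \ge\ f(A)-4\eta x(\delta(T)).$$

Let $z$ be 1 on ramp edges and equal to $Z$ on the other edges. It is half-integral and satisfies the same inequality. By Jensen's inequality and Lemma 4.4, $\mathbb E\,\Psi(z)\le\Psi(x)+2\eta c(x)$.

By Markov's inequality, $\Psi(z)$ is at most $1+\eta$ times this bound with probability at least $\eta/2$. The cut inequalities can be checked by minimum cut computations, so we repeat until both conditions hold. Lemma 2.5 with $\theta=4\eta$ completes the proof. ∎

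## 5. Proof of Theorem 3.2

Run the algorithm of Section 4 with $K=2$, so that $w=\frac14$, and condition on its output $Z$. We must round the odd cycles. How we round a cycle affects the cuts, so we will coordinate the choices by a linear program.

A *tripod* of an odd cycle is a triple of its turns, all at one node of $\Gamma$, such that each of the three arcs between them contains an odd number of reversals. An arc includes its end joints, and may be a single joint. In cyclic order, write the joints of the three turns as
$$p_1=h_1h_2,\qquad p_2=h_3h_4,\qquad p_3=h_5h_6.$$

To *open* the tripod at $p_2$, set $p_2$ to zero. Change the variables of the two adjacent arcs by $\pm\frac12$, so that their joints other than $h_2$ and $h_5$ keep zero excess. Since both arcs are odd, $h_2$ and $h_5$ get excess $\frac12$. Cancel this with an *extra turn* $h_2h_5$ of value $\frac12$.

The two joints of the extra turn may be at different vertices. The edges of the third arc, which keep the value $\frac12$, form a walk between these vertices. Opening at $p_1$ or $p_3$ is defined symmetrically, and gives the extra turn $h_6h_3$ or $h_4h_1$.

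Suppose we open at a uniformly random one of the three turns. Each arc variable takes the values $0,\frac12,1$ with equal probability. Each $p_i$ loses $\frac16$ on average, and each extra turn has mean $\frac16$.

Let $H_N$ be the graph on the branches at $N$ obtained from $H$ by contracting each branch. A joint at $N$ determines a branch, namely the link under its edge. Each turn at $N$ corresponds to its own edge of weight $\frac14$ in $H_N$.

Let $\pi$ assign to every odd cycle a probability distribution on its tripods. Form $H_N^\pi$ from $H_N$ as follows. For each tripod $\tau$ at $N$, subtract $\pi(\tau)/6$ from the edges of $p_1,p_2,p_3$, and add $\pi(\tau)/6$ between the two branches of each of its three extra turns. All weights remain nonnegative.

**Lemma 5.1.** *In polynomial time we can find $\pi$ such that $d_{H^\pi_N}(B)\ge f(B)$ for every node $N$ and every set $B$ of branches at $N$.*

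**Proof.** Two sets *cross* if all four regions they determine are nonempty. We first prove the following claim. Given a cross-free family of branch sets at each node, every odd cycle has a tripod that changes none of their cut values.

Represent the family at $N$ by a tree of maximum degree 3 whose leaves are the branches. Join these trees by the links of $\Gamma$. The cycle traces a closed walk in the resulting tree. The walk backtracks exactly at the reversals, and these occur at points of degree 2.

An *excursion* runs from one traversal of a tree edge to the next traversal of the same edge. Call it odd or even according to the number of backtracks inside it. The traversals of a fixed edge divide the closed walk into an even number of excursions. The total number of backtracks is odd, so some excursion is even.

Take a shortest even excursion, entering a point $\nu$ by an edge $\gamma$. If $\nu$ had degree 2, the excursion would be a single backtrack, or $i$ shorter excursions separated by $i-1$ backtracks. Both are odd. So $\nu$ has degree 3, and lies inside the tree of some node $N$. The excursion then consists of an even number of odd excursions, alternating between the other two edges $\alpha$ and $\beta$ at $\nu$.

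Consider its first passage $\gamma\to\alpha$, its next passage $\alpha\to\beta$, and its last passage $\beta\to\gamma$. They belong to three turns at $N$, and these form a tripod. The joints $h_6,h_1$ lie beyond $\gamma$, the joints $h_2,h_3$ beyond $\alpha$, and the joints $h_4,h_5$ beyond $\beta$. So the tree paths of the three old turns and of the three extra turns all pass through $\nu$. The two triples have the same six ends, and therefore use every tree edge equally often. This proves the claim, and also shows that tripods exist.

Now suppose that no suitable $\pi$ exists. By the minimax theorem there are $\theta>0$ and a probability vector $y$ such that
$$\sum_{N,B}y_{N,B}\big(d_{H_N^\pi}(B)-f(B)\big)\le-\theta\quad\text{for every }\pi.$$
Among such $y$, choose one minimizing $\sum y_{N,B}|B||\overline B|$.

If two sets in its support cross at some node, shift equal weight from them to their intersection and union, or to their two differences, whichever pair satisfies the inequality for $f$. Since $H_N^\pi$ is nonnegative, the displayed sum does not increase for any $\pi$. The minimized quantity strictly decreases, which is impossible.

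So the support is cross-free at every node. By the claim, some $\pi$ has $d_{H_N^\pi}=d_{H_N}\ge f$ on the support, a contradiction.

The conditions on $\pi$ form a linear program with polynomially many variables, and minimum cuts give a separation oracle. ∎

Independently for each odd cycle, draw a tripod from $\pi$ and open it at a random turn. Let $Z'$ be the result, including the extra turns. Let $z$ be obtained by rounding its edge values up. Outside the ramps, $\mathbb E[z_e\mid Z]\le\frac43Z_e$.

Fix $A$. Classify extra turns as sinks, sources or mixed by the directions of their two edges, and count the extra sinks in $\Lambda$. With the extra turns included, $Z'$ has the same excesses as $Z$. We claim that for $T\cap R=A$,

$$z(\delta(T))\ge\Lambda(Z')+D_T(Z).\tag{11}$$

The proof of (3) applies, except to an extra turn whose joints are separated by $T$. Such a turn contributes at least $-\frac12$ to the net outflow of $T$. But then an edge of its third arc lies in $\delta(T)$, and rounding that edge up adds $\frac12$. Different cycles have different edges, so (11) follows.

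Let $Y_Q$ be the change in $\Lambda+2U$ caused by the cycle $Q$. By tameness, $|Y_Q|=O(b_2)$. The mean change in $U$ is zero.

For any pairing of six joints, twice the number of sinks plus the number of mixed pairs equals the number of entering joints. So a tripod changes $\Lambda$, on average, by one sixth of the number of its mixed extra turns minus one sixth of the number of its mixed old turns. A turn at $N$ is mixed exactly when it joins a supply branch to another kind of branch. Lemmas 4.1, 4.2 and 5.1 now give

$$\Lambda(\xi^0)+\sum_Q\mathbb E\,Y_Q\ \ge\ \sum_Nf(A_N)-\sum_jf(R_j)\ \ge\ f(A).\tag{12}$$

At most $8\mu$ cycles meet $W_A$, and each has $\mathbb E\,Y_Q\le\frac12$. A cycle avoiding $W_A$ lies on one side of $T_A$. Applying (3) to $T_A$, only its extra turn can contribute, so $Y_Q\in\{0,-1\}$. Since $\Lambda(\xi^0)\le\mu$, inequality (12) shows that these cycles have $\sum\mathbb E\,Y_Q^2\le5\mu$.

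The total variance is therefore $O(b_2^2\mu)$. By Theorems 2.3 and 2.4 and by (5), with probability at least $1-m^{-4}$,
$$\sum_QY_Q\ge\sum_Q\mathbb E\,Y_Q-\eta\mu\quad\text{for all }A.$$
Together with (8), (10), (11) and (12), this gives
$$z(\delta(T))\ge f(A)+2U(\xi^0)-2U(Z')-4\eta x(\delta(T)).$$

Every edge has $x_e\ge\frac12$, so $U(Z')\le2U(\xi^0)$. On the other hand, (3), (4) and (6) give $x(\delta(T))\ge f(A)+2U(\xi^0)$. Hence the $1/4$-integral vector $y=(x+z)/2$ satisfies
$$y(\delta(T))\ge f(T)-2\eta x(\delta(T))\quad\text{for all }T.$$

Edges with $x_e=1$ never change. An edge with $x_e=\frac12$ has $\psi(y_e)=\frac12(\frac23+\epsilon+z_e)$, and $\mathbb E\,z_e\le\frac23+\Pr[e\text{ is in a ramp}]$. So
$$\mathbb E\,\Psi(y)\le\Psi(x)-\tfrac\epsilon2c(F)+\eta c(x).$$
We finish with Markov's inequality and Lemma 2.5, as in Section 4. ∎

## 6. Tight examples

**Theorem 6.1.** *For every $k\ge1$ there is an instance with $6k$ edges and three terminals, each pair of which has requirement $k$, such that $LP\le3k/2$ and every subgraph giving these pairs connectivity $k-L$ costs at least $2k-3L$.*

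**Proof.** Take terminals $s_1,s_2,s_3$ and $k$ disjoint triangles $u_1^ju_2^ju_3^j$ with edges of cost 1. Join each $s_i$ to each $u_i^j$ by an edge of cost 0. Give value 1 to the free edges and $\frac12$ to the others. Every triangle carries one unit of flow between any two terminals, so $LP\le3k/2$.

In a subgraph with connectivity $k-L$, the chosen triangle edges must touch at least $k-L$ neighbors of each terminal. Within one triangle, $i$ edges touch at most $i+1$ vertices. So at least $3(k-L)-k$ triangle edges are chosen. ∎

With the loss allowed in Theorem 1.1, the ratio to the LP is at least $\frac43-2\epsilon-o(1)$ as $k$ grows. At the LP cost, a loss of $k/6$ is unavoidable.

Some loss is also necessary to beat the factor 2 against LP (1). Take a cycle on $n$ vertices, and replace each edge by $k$ free edges and one edge of cost 1. Require connectivity $2k+1$ between all pairs. The LP pays $n/2$, while an integral solution pays $n-1$.

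## 7. Discussion

Theorem 1.1 is a bicriteria result. It does not improve the factor 2 when requirements must be met exactly, and $4/3$ is shown to be optimal only relative to LP (1). A stronger relaxation might do better against the integral optimum.

We have not tried to optimize $C$. The main question left open is whether the loss can be made purely additive, or even constant, as it is for spanning subgraphs [6, 11]. In our proof, the sampling and the ramps each consume a fraction of the capacity of every cut, including its free edges.

Lemma 4.1 holds for every symmetric weakly supermodular function on the terminals. Pairwise requirements are used to obtain the routes by splitting-off, and in Lemma 3.3. We do not know whether Theorem 1.1 extends to the whole class of functions treated in [8].
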